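\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\La}{\mathcal{L}_a}
\newcommand{\tD}{\tilde{\mathcal{D}}_\lambda}
\newcommand{\emix}{\epsilon^{\mathrm{mix}}}
\newcommand{\Beta}{\mathrm{Beta}}

\title{Robustness of Interpolated Adversarial Training:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolated Adversarial Training applies Mixup to adversarial examples. Its robustness theorem, due to Lamb et al., says that the resulting loss dominates the loss under a further attack, up to remainder terms. The existing proof expands both losses to second order and compares the coefficients. We give a shorter proof that expands neither loss. On centered data, Mixup shrinks each input by a fixed factor on average. For the tangent linear model, the loss at the shrunken input is at most the Mixup loss, by Jensen's inequality, and at least the attacked loss, by the Cauchy--Schwarz inequality. We keep the hypotheses and the attack radii of the original theorem. Our remainders measure only the nonlinearity of the network, so they are exactly zero for linear models.
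\end{abstract}

\noindent\textit{Keywords:} Adversarial Robustness, Mixup, Jensen's Inequality

\section{Introduction}

Training on adversarial examples \citep{goodfellow,madry} protects a classifier against small changes of its input, usually at a cost in accuracy on clean data. \citet{lamb} recovered much of this accuracy by combining adversarial training with Mixup \citep{mixup}, in a method called Interpolated Adversarial Training (IAT). A network trained by IAT sees only mixtures of adversarial examples, so it is natural to ask whether its objective still controls the adversarial loss.

Theorem 1 of \citet{lamb} answers this question. Up to remainder terms, the mixed loss bounds the loss that results when each adversarial example is attacked a second time. Its proof is a long calculation. The mixed loss is expanded to second order, the linear and quadratic terms are bounded separately, and the bounds are matched with an expansion of the attacked loss.

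\textbf{Our contribution:} We replace this calculation by comparing both losses with the loss at a single point.
\begin{itemize}
\item We prove the theorem for all the models it covers, with the same radii, and with remainder functions that do not depend on the mixing distribution: Section~\ref{sec:robust}. The complete proof consists of one change of variables (Appendix~\ref{app:A}) and two elementary inequalities (Appendix~\ref{app:B}).
\item The same argument gives an inequality without remainders for linear models, and explicit bounds on the remainders for ReLU networks: Section~\ref{sec:error}.
\end{itemize}
The results of \citet{lamb} on generalization and regularization are separate statements and are not treated here.

\section{Related Work}

\textbf{Mixup and the adversarial loss:} The closest work besides \citet{lamb} is \citet[Theorems 3.1 and 3.3]{zhang}, who compare the quadratic approximations of the Mixup loss and of the adversarial loss. \citet{lim} extend the comparison to noisy mixing of features, and \citet{park} to general mixing masks. These are the proofs known to us, and all of them go through second-order expansions of the losses.

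\textbf{Mixup without mixed labels:} Mixup can be rewritten as a perturbation of the inputs that leaves the labels unchanged. This was observed by \citet{huszar} for symmetric Beta distributions and by \citet[Theorem 1]{archambault} for general mixing densities. \citet{zhang} and \citet{lamb} also begin with this step. Our Lemma~\ref{lem:labels} is this known identity, which we reprove using the density formula of \citet{archambault}.

\textbf{Averaging and shrinkage:} \citet[Section 4.1]{dao} use Jensen's inequality to bound an augmented loss from below by the loss at the averaged features. \citet{carratino} and \citet{wu} show that Mixup shrinks the data toward their mean. \citet{goodfellow} note that an attack on logistic regression amounts to subtracting a norm of the weights from the margin. What we add is the observation that these facts, applied to the tangent model at each example, already prove the robustness theorem.

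\section{Background}

Let $(x_i,y_i)\in\R^d\times\{0,1\}$, $i=1,\dots,n$, be the training set, and let $f=f_\theta:\R^d\to\R$ be the model. We use the binary cross-entropy loss
\[
\ell(q,y)=\log(1+e^q)-yq,\qquad q\in\R,\quad y\in[0,1].
\]
Adversarial training replaces $x_i$ by $z_i=x_i+\hat\delta_i$, where $\hat\delta_i$ maximizes $\ell(f(x_i+\delta),y_i)$ over $\|\delta\|_\rho\le\epsilon$. IAT minimizes the average of the ordinary Mixup loss and the adversarial-mixup loss
\begin{equation}\label{eq:La}
\La=\frac1{n^2}\sum_{i,j=1}^n\E_{\lambda\sim\Beta(\alpha,\beta)}\,
\ell\bigl(f(\lambda z_i+(1-\lambda)z_j),\ \lambda y_i+(1-\lambda)y_j\bigr),
\end{equation}
where $\alpha,\beta>0$. As in the original theorem, the expectations and maxima that define the losses are understood to exist and be finite. This is automatic when $f$ is continuous.

\section{Theoretical Analysis}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:robust} states the theorem and explains its proof, and Section~\ref{sec:error} examines the remainders. The proofs are in the appendices.

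\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. Put
\[
\tD=\frac{\alpha}{\alpha+\beta}\Beta(\alpha+1,\beta)+\frac{\beta}{\alpha+\beta}\Beta(\beta+1,\alpha).
\]
Let $t=1-\tilde\lambda$ with $\tilde\lambda\sim\tD$, and let $m=\E[t]\in(0,1)$. Independently of $t$, let $r=z_J$ with $J$ uniform on $\{1,\dots,n\}$.

With $s_i=2y_i-1\in\{-1,1\}$ we have
\[
\ell(q,y_i)=\log(1+e^{-s_iq}).
\]
Thus the loss is a convex, decreasing, $1$-Lipschitz function of the margin $s_iq$. The set of parameters with nonnegative margins is
\[
\Theta=\{\theta: s_if_\theta(z_i)\ge0\text{ for all }i\}.
\]
Finally, let $w_i=\nabla f(z_i)$ and $R_i=|\cos(w_i,z_i)|$, so that $|w_i^\top z_i|=R_i\|w_i\|\|z_i\|$. If $w_i=0$, any $R_i\in[0,1]$ may be used.

\subsection{The robustness theorem}\label{sec:robust}

The following is Theorem 1 of \citet{lamb}.

\begin{theorem}\label{thm:main}
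Let $\theta\in\Theta$ and $c_x>0$. Suppose that $\E[r]=0$ and that, for every $i$, the model $f$ is twice differentiable at $z_i$ with
\[
f(z_i)=w_i^\top z_i,\qquad \nabla^2f(z_i)=0,\qquad \|z_i\|\ge c_x\sqrt d .
\]
Then there are functions $\varphi,\bar\varphi:[0,1]\to\R$, independent of $(\alpha,\beta)$ and tending to $0$ at $0$, such that
\begin{equation}\label{eq:main}
\La\ \ge\ \frac1n\sum_{i=1}^n\max_{\|v\|\le\emix_i}\ell\bigl(f(x_i+\hat\delta_i+v),y_i\bigr)+E_1+E_2,
\end{equation}
where $\emix_i=R_ic_xm\sqrt d$, $E_1=\E[t^2\varphi(t)]$ and $E_2=m^2\bar\varphi(m)$.
\end{theorem}

We have made two points of the original statement explicit. First, the factor $m$ in the radius is written there as $\E_\lambda[1-\lambda]$. The expectation is under $\tD$, as in the original proof and in \citet{zhang}. Second, one pair $(\varphi,\bar\varphi)$ serves for all $(\alpha,\beta)$. The original proof also provides this, and it is what gives the statement content: for a single mixing distribution, $\varphi(u)=-Cu$ with $C$ large would satisfy \eqref{eq:main} trivially.

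The proof works with $g_i(x)=\ell(w_i^\top x,y_i)$, the loss of the tangent model at $z_i$. Mixup moves $z_i$ to the random point $z_i+t(r-z_i)$, whose mean is $(1-m)z_i$. For the tangent model, this mean point has lost a fraction $m$ of the margin, while an attack of radius $\emix_i$ can remove at most that fraction. This gives
\begin{equation}\label{eq:sandwich}
\max_{\|v\|\le\emix_i}g_i(z_i+v)\ \le\ g_i\bigl((1-m)z_i\bigr)\ \le\ \E\,g_i\bigl(z_i+t(r-z_i)\bigr).
\end{equation}
The terms $E_1$ and $E_2$ account for replacing the tangent model by $f$ on the right and on the left, respectively.

Inequality \eqref{eq:sandwich} takes the place of both loss expansions in the original proof, and of the estimates of their linear and quadratic terms. It requires no formulas for derivatives of the loss and no second moments of the data or of $t$.

\subsection{The remainder terms}\label{sec:error}

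The remainders in the original proof include the Taylor error of the logistic loss, which is present even when $f$ is linear. Ours, defined in \eqref{eq:phi}, come only from the difference between $f$ and its tangent models.

\begin{proposition}\label{prop:error}
Under the hypotheses of Theorem~\ref{thm:main}, the remainders given by \eqref{eq:phi} have the following properties.
\begin{enumerate}
\item[(a)] If $f$ is linear, then $E_1=E_2=0$.
\item[(b)] Suppose that $f$ is $K$-Lipschitz and that $f(x)=w_i^\top x$ whenever $\|x-z_i\|\le\eta$, for some $\eta\ge0$ and all $i$. With $D=\max_{i,j}\|z_i-z_j\|$,
\[
|E_1|\le2K\,\E[(Dt-\eta)_+],\qquad |E_2|\le\frac{2K}{n}\sum_{i=1}^n(\emix_i-\eta)_+ .
\]
\end{enumerate}
\end{proposition}

Part (b) applies with some $\eta>0$ to any ReLU network without biases for which each $z_i$ lies in the interior of a linear region.

For such networks the remainders cannot be omitted in general. Take $d=n=\rho=2$ and $\epsilon\le m/2$, and let
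\[
x_1=-x_2=(1+\epsilon,0),\qquad (y_1,y_2)=(1,0),\qquad f(a,b)=a-M\bigl(b-\tfrac m2|a|\bigr)_+ .
\]
On the $\epsilon$-balls around $x_1$ and $x_2$ we have $f(a,b)=a$, so $z_1=-z_2=(1,0)$. The same formula holds near $z_1$ and $z_2$, so the theorem applies with $c_x=1/\sqrt2$ and $\emix_i=m$. The loss $\La$ involves only the line $b=0$ and does not depend on $M$. However, $f(z_1+(0,m))=1-Mm/2$, so the attacked loss tends to infinity with $M$.

\section{Conclusion}

The robustness theorem for IAT follows from a comparison of margins. For each tangent model, Mixup removes on average at least as much margin as the additional attack can, and convexity turns this into an inequality between the losses. The only approximation involved is the replacement of the network by its tangent models.

\appendix

\section{Lemma on Removing the Mixed Labels}\label{app:A}

\begin{lemma}[\citealp{huszar,archambault}]\label{lem:labels}
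The adversarial-mixup loss satisfies
\[
\La=\frac1n\sum_{i=1}^n\E\,\ell\bigl(f(z_i+t(r-z_i)),y_i\bigr).
\]
\end{lemma}

\begin{proof}
Let $p$ be the density of $\Beta(\alpha,\beta)$. Split each term of \eqref{eq:La} using
\[
\ell(q,\lambda y_i+(1-\lambda)y_j)=\lambda\,\ell(q,y_i)+(1-\lambda)\,\ell(q,y_j).
\]
In the second part substitute $(i,j,\lambda)\mapsto(j,i,1-\lambda)$, which leaves the mixed input unchanged. This gives
\[
\La=\frac1{n^2}\sum_{i,j=1}^n\int_0^1\ell\bigl(f(\lambda z_i+(1-\lambda)z_j),y_i\bigr)\,\bigl[\lambda p(\lambda)+\lambda p(1-\lambda)\bigr]\,d\lambda .
\]
The two terms in square brackets are the densities of $\Beta(\alpha+1,\beta)$ and $\Beta(\beta+1,\alpha)$, multiplied by $\frac{\alpha}{\alpha+\beta}$ and $\frac{\beta}{\alpha+\beta}$, respectively. Their sum is the density of $\tD$.
\end{proof}

\section{Proofs}\label{app:B}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
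Let $g_i(x)=\ell(w_i^\top x,y_i)$. We first prove \eqref{eq:sandwich}. Since $\theta\in\Theta$, we have $s_iw_i^\top z_i=s_if(z_i)\ge0$. For $\|v\|\le\emix_i$, the Cauchy--Schwarz inequality and $c_x\sqrt d\le\|z_i\|$ therefore give
\[
|w_i^\top v|\le mR_i\|w_i\|\|z_i\|=m\,s_iw_i^\top z_i,
\qquad\text{so}\qquad
s_iw_i^\top(z_i+v)\ge(1-m)\,s_iw_i^\top z_i .
\]
The loss decreases with the margin, which proves the left inequality of \eqref{eq:sandwich}. The right inequality is Jensen's, because $g_i$ is convex and $\E[z_i+t(r-z_i)]=(1-m)z_i$.

To return from the tangent models to $f$, put
\[
\Delta_i(v)=\ell(f(z_i+v),y_i)-g_i(z_i+v).
\]
The loss is $1$-Lipschitz, $f(z_i)=w_i^\top z_i$ and $\nabla^2f(z_i)=0$. Hence, by Taylor's theorem for $f$ with Peano's remainder,
\begin{equation}\label{eq:Delta}
|\Delta_i(v)|\le|f(z_i+v)-w_i^\top(z_i+v)|=o(\|v\|^2)\qquad(v\to0).
\end{equation}
Set $\varphi(0)=\bar\varphi(0)=0$, and for $0<u\le1$ define\footnote{The suprema are finite for all $u$ if $f$ is continuous. In general they are finite for small $u$, by \eqref{eq:Delta}, and at $u=m$ whenever the maxima in \eqref{eq:main} exist, because $g_i\ge0$. At any $u$ where one of them is infinite, set $\bar\varphi(u)=0$; that value is never used.}
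\begin{equation}\label{eq:phi}
\varphi(u)=\frac1{nu^2}\sum_{i=1}^n\E_r\,\Delta_i\bigl(u(r-z_i)\bigr),
\qquad
\bar\varphi(u)=-\frac1{nu^2}\sum_{i=1}^n\ \sup_{\|v\|\le uR_ic_x\sqrt d}\Delta_i(v).
\end{equation}
Neither function involves $(\alpha,\beta)$. Both tend to $0$ at $0$ by \eqref{eq:Delta}, since $r$ takes finitely many values. By \eqref{eq:sandwich} and the definition of $\Delta_i$,
\[
\max_{\|v\|\le\emix_i}\ell(f(z_i+v),y_i)
\le\E\,\ell\bigl(f(z_i+t(r-z_i)),y_i\bigr)-\E\,\Delta_i\bigl(t(r-z_i)\bigr)+\sup_{\|v\|\le\emix_i}\Delta_i(v).
\]
Average over $i$. By Lemma~\ref{lem:labels} and \eqref{eq:phi}, the right side becomes $\La-E_1-E_2$, which proves \eqref{eq:main}. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:error}.}
If $f$ is linear, every $\Delta_i$ is identically zero, which proves (a). In case (b) we have $\|w_i\|\le K$, so the map $v\mapsto f(z_i+v)-w_i^\top(z_i+v)$ is $2K$-Lipschitz. It vanishes for $\|v\|\le\eta$. The inequality in \eqref{eq:Delta}, which holds for every $v$, then gives $|\Delta_i(v)|\le2K(\|v\|-\eta)_+$. Substituting this in \eqref{eq:phi} yields both bounds. \qed

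\end{document}
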